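# Efficient Inference for Tensor Product Spline and Other Log-Linear Models with Nearly as Many Parameters as Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor product expansions turn nonparametric graphical models and count regressions into exponential families with a large number $D$ of parameters. Let $h$ be the maximal leverage, which is of order $D/n$ in a balanced model. Maximum likelihood inference for arbitrary contrasts requires $Dh\to0$, that is, $n\gg D^2$. We show that the true threshold is $h\asymp1/\log D$. For every exponential family with bounded statistics, we construct one estimator that is asymptotically normal and attains the Cramér–Rao variance for every contrast once $h\le c/\log D$. No sparsity, incoherence or moment equivalence is assumed. Conversely, when $h\ge C/\log D$, there is a model in which every estimator misses the Cramér–Rao rate by a power of $D$. The estimator solves a score equation adjusted by a sum over graphs without bridges, whose first term is a version of Firth's correction. The results allow bounded misspecification and give simultaneous intervals in finite samples. For spline graphical models of bounded degree with bounded components, $n\ge CD\log D$ observations suffice.

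**Keywords:** Bias reduction, exponential families, leverage, nonparametric graphical models, post-selection inference

## 1. Introduction

Estimation of a multivariate function through its analysis of variance decomposition is well understood when the goal is a small average loss. Less is known when the goal is a statement about one component. Consider the graphical model

$$p(x)\propto\exp\Big\{-\sum_{J\in\mathcal S}f_J(x_J)\Big\},\qquad x\in[0,1]^d.\tag{1}$$

Tan et al. (2019) select the family $\mathcal S$ layer by layer, expand each $f_J$ in a tensor product basis, and prove that the fit is persistent. They then read a nonzero fitted component as evidence that three stock sectors interact. Such a conclusion calls for a standard error, which persistency does not supply. The obstacle is dimension: with $k$ basis functions per variable, one three-way component already has $k^3$ coefficients.

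After the expansion, (1) is an exponential family with $D$ parameters, and the question becomes a classical one. Let $h$ be the maximal leverage, the largest asymptotic variance of a fitted log intensity. For least squares, vanishing leverage makes every contrast asymptotically normal (Huber, 1973). Likelihood theory requires conditions such as $Dh\to0$ or $D^2/n\to0$ (Haberman, 1977; Portnoy, 1988; He and Shao, 2000). For maximum likelihood the extra factor $D$ is necessary, because the bias can be of order $\sqrt{Dh}$ standard errors.

Several authors have gone further under additional structure. Sur and Candès (2019) treat logistic regression with Gaussian covariates when $D\asymp n$. One bias correction reaches roughly $n\gg D^{3/2}$ under moment or tail conditions (Chang et al., 2023; Lin et al., 2024). Closest to our work are the corrections of arbitrary order of Koltchinskii (2022) and Koltchinskii and Li (2023), which allow $D=n^\alpha$ for every $\alpha<1$; see also Robins et al. (2008). These corrections require derivatives that are bounded in operator norm, and localized bases lack this property. Even for a histogram, the operator norm bound on the $j$th Taylor term is of order $h^{-1/2}(Dh)^{j/2}$ standard errors, so it improves with $j$ only when $Dh<1$.

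For splines, Stone (1990) treats inference for univariate densities, and Cho and Liu (2026) treat individual effects in regression. Fan et al. (2026) study estimation and graph recovery in the pairwise case of (1).

In this paper, we show that leverage alone governs the problem. The condition $h\log D\le c$ suffices for efficient estimation of every contrast, whatever the basis and the parameter. It cannot be weakened except for the constant. To our knowledge, no earlier result reaches even $h\le D^{-\alpha}$ for all $\alpha>0$ without further conditions on the basis.

Our estimator extends the score adjustments of Firth (1993) and Kosmidis and Lunardon (2024) to order $\log D$. The terms of a bias expansion are indexed by graphs, and a graph with a bridge can contribute a power of $D$. If one adjusts the score rather than the estimator, the graphs with bridges cancel. The remaining graphs obey bounds that do not involve $D$. The cancellation is familiar from the effective action in field theory (Jackiw, 1974), and our graph bound adapts an argument of Mingo and Speicher (2012).

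Section 2 gives the estimator and the main results. Sections 3 and 4 apply them to regression and graphical models, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Bridgeless Score Adjustment

### 2.1 Problem Setup and Notation

Let $\mu$ be a finite measure on a space $\mathcal X$. Let $\phi:\mathcal X\to\mathbb R^D$ be bounded, with $\int\phi\phi^Td\mu$ invertible. For $\theta\in\mathbb R^D$ and a measure $\sigma$, write

$$\nu_\theta=e^{\theta\cdot\phi}\mu,\qquad m(\theta)=\int\phi\,d\nu_\theta,\qquad \Sigma_\sigma=\int\phi\phi^Td\sigma,\qquad \Sigma(\theta)=\Sigma_{\nu_\theta}.$$

We observe a Poisson process $\rho=\sum_i\delta_{X_i}$ with finite intensity $\lambda$, and set $T=\sum_i\phi(X_i)$. Section 4 reduces samples of fixed size to this case.

The target is the solution $\theta^*$ of $m(\theta^*)=\mathbb ET$, which we assume exists. With $\Sigma=\Sigma(\theta^*)$, the *maximal leverage* is

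$$h=\sup_x\phi(x)^T\Sigma^{-1}\phi(x).$$

If $\nu_{\theta^*}$ has mass $n$, then $h\ge D/n$. We allow misspecification, subject to

$$\kappa^{-1}\Sigma\preceq\Sigma_\lambda\preceq\kappa\Sigma\tag{2}$$

for a given $\kappa\ge1$. The standard error $s_a$ of a contrast $a\ne0$ is defined by $s_a^2=a^T\Sigma^{-1}\Sigma_\lambda\Sigma^{-1}a$. If the model is correct, then (2) holds with $\kappa=1$, and $s_a^2$ is the Cramér–Rao bound.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Unless stated otherwise, positive constants $c,C$ depend only on $\kappa$. The symmetrized Kullback–Leibler divergence is

$$\mathcal J(\theta_0,\theta_1)=(\theta_1-\theta_0)\cdot\{m(\theta_1)-m(\theta_0)\}.$$

### 2.2 Method and Algorithm

A *tree* is a rooted tree with ordered children in which every inner (non-leaf) vertex $u$ has $k_u\ge2$ children. Its weight is $\omega(\tau)=\prod_u(-1/k_u!)$. A tree with $j$ leaves has fewer than $j$ inner vertices and fewer than $2j$ edges. There are at most $16^j$ such trees.

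A *grouping* is a partition all of whose parts, called groups, have at least two elements. Given a tree $\tau$ and a grouping $\pi$ of its leaves, merge the leaves of each group into one vertex. We call $(\tau,\pi)$ a *diagram* if the resulting multigraph has no bridge, that is, no edge whose removal disconnects it. Equivalently, no inner vertex other than the root has its set of descendant leaves equal to a union of groups.

Suppose that $\Gamma=\Sigma_\rho/(4\kappa)$ is invertible. For $A\succeq0$, let

$$\bar A=\Gamma^{1/2}\max(\Gamma^{-1/2}A\Gamma^{-1/2},1)\,\Gamma^{1/2},$$

where the maximum acts on eigenvalues. Then $\bar A\succeq A$ and $\bar A\succeq\Gamma$, and $\bar A=A$ whenever $A\succeq\Gamma$.

Give every edge of a diagram the kernel

$$K(x,y)=\phi(x)^T\,\overline{\Sigma(\theta)}^{\,-1}\phi(y).$$

Fix the root at $x$. Integrate the product of the kernels against $\nu_\theta$ at every other inner vertex and against $\rho$ at every group, and call the result $G_{\tau,\pi}(x)$. For a positive integer $M$, define

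$$v_{j,\theta}=-\sum_{(\tau,\pi)}\omega(\tau)\Big\{\prod_{b\in\pi}(-1)^{|b|-1}(|b|-1)!\Big\}G_{\tau,\pi},\qquad v_\theta=\sum_{j=2}^Mv_{j,\theta},\tag{3}$$

where the first sum is over diagrams with $j$ leaves. Our estimator $\widehat\theta$ solves

$$F(\theta):=\int\phi\,(1+v_\theta)\,d\nu_\theta-T=0.\tag{4}$$

For $M=1$, this is maximum likelihood. The first correction is $v_{2,\theta}(x)=-\frac12\sum_iK(x,X_i)^2$. It equals Firth's term $-K(x,x)/2$ when $\Sigma_\rho=\Sigma(\theta)$.

> **Algorithm 1** Bridgeless Score Adjustment.
>
> **Initialize** $\theta^{(0)}$ at the maximum likelihood estimator.
>
> **For** $t=0,1,\ldots$:
> 1. Compute $v_{\theta^{(t)}}$ from (3).
> 2. Let $\theta^{(t+1)}$ maximize the concave function $\theta\cdot T-\int(1+v_{\theta^{(t)}})\,d\nu_\theta$.

Step 2 is an ordinary likelihood fit with an offset.

### 2.3 Efficiency under a Leverage Condition

We estimate $s_a^2$ by $\widehat s_a^{\,2}=a^T\Sigma(\widehat\theta)^{-1}\Sigma_\rho\Sigma(\widehat\theta)^{-1}a$.

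**Theorem 1.** *Assume (2). There are constants $c_0,C_0,C$, depending only on $\kappa$, with the following property. Let $\ell\ge\log(3D)$ satisfy $h\ell\le c_0$, and let $1\le M\le4\ell$ satisfy*

$$\varepsilon:=\sqrt{D\ell}\,(C_0h\ell)^{M/2}\le1.$$

*With probability at least $1-Ce^{-\ell}$, the following statements hold.*

*(i) Equation (4) has exactly one root $\widehat\theta$, and $\mathcal J(\theta^{(t+1)},\widehat\theta)\le\mathcal J(\theta^{(t)},\widehat\theta)/9$ for all $t$.*

*(ii) For all $a$, we have $|\widehat s_a/s_a-1|\le C\sqrt{h\ell}$.*

*(iii) We have*

$$\widehat\theta-\theta^*=\Sigma^{-1}(T-\mathbb ET)+U+V,\qquad |a\cdot V|\le C\varepsilon s_a\ \text{ for all }a.$$

*Here $U$ is a random vector such that, for each fixed $a$,*

$$\mathbb E(a\cdot U)^2\le Chs_a^2,\qquad \mathbb P\big(|a\cdot U|>C\ell\sqrt h\,s_a\big)\le Ce^{-\ell}.\tag{5}$$

*The choice $M=\lceil3\ell\rceil$ is always allowed and gives $\varepsilon\le C\sqrt h$.*

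Thus, with $M$ of order $\log D$, the estimator differs from its ideal linear approximation by $O_P(\sqrt h)$ standard errors in any given direction. If $h\le D^{-\alpha}$ and $\ell=\log(3D)$, any fixed $M>1/\alpha$ already gives $\varepsilon\to0$.

**Corollary 1.** *Assume the conditions of Theorem 1, with $M=\lceil3\ell\rceil$.*

*(a) For any nonempty finite set $\mathcal A$ of contrasts, with probability at least $1-C|\mathcal A|e^{-\ell}$,*

$$|a\cdot(\widehat\theta-\theta^*)|\le(1+C\sqrt{h\ell})\sqrt{2\ell}\;\widehat s_a\qquad\text{for all }a\in\mathcal A.$$

*(b) Let $\ell=\log(3D)$, with $D\to\infty$ and $\kappa$ fixed. Along any sequence of models and contrasts, $a\cdot(\widehat\theta-\theta^*)/s_a\to N(0,1)$ in distribution. If $h\log D\to0$, then $s_a$ can be replaced by $\widehat s_a$.*

Taking $a=\phi(x)$ in (a) gives simultaneous intervals for all log cell means of a contingency table.

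### 2.4 Sharpness of the Condition

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $D\ge2$ and $C/\log D\le\eta\le1$. Observe independent $Y_i\sim\mathrm{Poisson}(e^{\theta_i})$, $i\le D$, with $e^{\theta_i}\in[1/\eta,2/\eta]$, so that $h\le\eta$. For $a=(1,\ldots,1)$, every estimator $\widehat\psi$ satisfies*

$$\sup_\theta\ \mathbb P_\theta\big(|\widehat\psi-a\cdot\theta|\ge D^{1/4}s_a/4\big)\ge1/3.$$

Together, the two theorems locate the threshold up to a constant. In contrast with least squares, $h\to0$ is not enough for any method.

## 3. Nonparametric Regression

Let $x_1,\ldots,x_n$ be arbitrary fixed design points. Let $Y_i\sim\mathrm{Poisson}(e^{f(x_i)})$ be independent, where $f$ lies in the span of $D$ basis functions. This is the setting of Section 2 with $\mathcal X=\{1,\ldots,n\}$.

Let $H$ be the least squares hat matrix of the basis. If $f\ge-B$, then $h\le e^B\max_iH_{ii}$. Corollary 1 therefore applies when $e^B\max_iH_{ii}\log(3D)\le c_0$, which is Huber's condition up to a logarithm. Under the same condition, maximum likelihood need not even be consistent at a design point.

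**Example 1.** Let $\mu$ put mass $1/\eta$ on each of $0,1,\ldots,D$. Let $\phi(i)$ be the $i$th coordinate vector for $i\ge1$, and let $\phi(0)=D^{-1/2}(1,\ldots,1)$. Take $\lambda=\mu$, so that $\theta^*=0$ and $h\le\eta$.

The likelihood equations imply $\theta_i^{(0)}\le\log(\eta Y_i+\eta Y_0/\sqrt D)$. If $\eta\log D\to0$ and $\eta\sqrt D\to\infty$, expanding the logarithm gives

$$\theta^{(0)}\cdot\phi(0)\le-\{1/2+o_P(1)\}\,\eta\sqrt D\to-\infty.$$

By Corollary 1, our estimator has $\widehat\theta\cdot\phi(0)=O_P(\sqrt\eta)$.

## 4. Nonparametric Graphical Models

Suppose that we have $n$ independent observations from a distribution $P$. Draw an independent Poisson number with mean $n'=n-n^{2/3}$ and keep that many observations. This is possible with probability tending to one, and it gives a Poisson process with intensity $n'P$.

Include the constant function in $\phi$. Then $\nu_{\theta^*}/n'$ is the Kullback–Leibler projection of $P$ onto the model. Since $n'/n\to1$, no first-order efficiency is lost.

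Now consider (1). Let $\mathcal B$ be a $k$-dimensional space consisting of the splines on $[0,1]$ with a fixed degree, equally spaced knots and integral zero. Let $f_J\in\mathcal B^{\otimes J}$, so that $D=1+\sum_{J\in\mathcal S}k^{|J|}$.

**Proposition 1.** *Suppose that the sets in $\mathcal S$ are nonempty and have size at most $r$, and that each variable belongs to at most $\Delta$ of them. Suppose that the components of the projection satisfy $\|f_J\|_\infty\le B$. Then $h\le CD/n'$, where $C$ depends only on $r,\Delta,B$ and the spline degree.*

The proposition allows $d$ and $k$ to grow, and it requires no decay of correlations. Under its conditions and (2), Corollary 1 applies to every linear functional of the components once $n\ge CD\log D$. Examples are the value of a three-way interaction at a point and a sum of effects over the whole graph. Wald intervals are asymptotically exact when $D\log D=o(n)$.

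Because misspecification is allowed, $\mathcal S$ may be selected on an independent sample, for instance by the algorithm of Tan et al. (2019). The conclusions then hold conditionally on any selected support that meets these conditions.

## 5. Discussion

We have shown that efficient inference is possible in every bounded exponential family whose maximal leverage is below a constant multiple of $1/\log D$, and that this order is sharp.

The result has three limitations. First, the target is the best approximation in the chosen basis, so approximation error must be handled separately. Second, the method needs integrals against $\nu_\theta$, and so it does not avoid the partition function as score matching does. On $N$ cells, direct evaluation of (3) costs $(NM)^{O(M)}$ operations. This is polynomial when $h\le D^{-\alpha}$ for fixed $\alpha$, but quasi-polynomial at the threshold. Third, the proof uses Poisson sampling, and it does not cover binary regression with a fixed design.

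## Appendix A. Proofs of Theorem 1 and Corollary 1

We construct an oracle from the unknown $\theta^*$, show that it has the required expansion, and then show that it nearly solves (4). Lemmas 1–4 are in Appendix D. The constant $c_0$ is chosen last.

The estimator is equivariant under linear changes of $\phi$, so assume $\Sigma=I$. Put $\nu=\nu_{\theta^*}$, $m^*=\mathbb ET$ and $S=T-m^*$. Then $|\phi|^2\le h$ and $\int|\phi|^2d\nu=D$, and $s_a$ is within a factor $\sqrt\kappa$ of $|a|$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), applied to binomial approximations of $\rho$, gives

$$\mathbb P(\|\Sigma_\rho-\Sigma_\lambda\|>t)\le2D\exp\{-t^2/(2\kappa h+2ht/3)\}.$$

Hence, except with probability $e^{-\ell}$,

$$\|\Sigma_\rho-\Sigma_\lambda\|\le C\sqrt{h\ell},\qquad I/(2\kappa)\preceq\Sigma_\rho\preceq2\kappa I.\tag{6}$$

**Step 1: The oracle.** Let $\Theta$ be the local inverse of $m$ at $m^*$. The vector $\delta=\Theta(m^*+y)-\theta^*$ satisfies

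$$\delta=y-\sum_{k\ge2}\frac1{k!}\int\phi\,(\phi\cdot\delta)^kd\nu.$$

Evaluate a tree by placing vectors at its leaves and assigning $\int\phi\prod_i(\phi\cdot b_i)\,d\nu$ to an inner vertex whose children have values $b_i$. Let $P_j$ be the symmetric multilinear map that gives the degree $j$ term of $\delta$. Iterating the display shows that

$$P_j[y^{\otimes j}]=\sum_{\tau\text{ with }j\text{ leaves}}\omega(\tau)\,\tau[y,\ldots,y].$$

Give the observations independent uniform times $t_i\in[0,1]$, and let $S_t=\sum_{t_i\le t}\phi(X_i)-tm^*$. Define symmetric tensors $H_j(t)$ by

$$Z_t(u)=e^{-tu\cdot m^*}\prod_{t_i\le t}\{1+u\cdot\phi(X_i)\}=\sum_{j\ge0}\frac{\langle H_j(t),u^{\otimes j}\rangle}{j!}.\tag{7}$$

These are multiple Poisson integrals (Last and Penrose, 2017, Chapter 12). Since $dZ_t=Z_{t-}\,u\cdot dS_t$, they are martingales, and

$$Q_j:=P_j[H_j(1)]=\int_0^1A_j(t-)\,dS_t,\qquad A_j(t)y:=jP_j[H_{j-1}(t)\otimes y].\tag{8}$$

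In particular, $Q_1=S$ and $A_1=I$. We set $U=\sum_{j=2}^MQ_j$. The oracle is $\theta^\circ=\theta^*+S+U$.

The generating functional of the Poisson process gives

$$\mathbb E\prod_{i=1}^pZ_1(u_i)=\exp\int\Big\{\prod_i(1+u_i\cdot\phi)-1-\sum_iu_i\cdot\phi\Big\}d\lambda.$$

Comparing coefficients yields

$$\mathbb E\,H_j(1)^{\otimes p}=\sum_\pi\bigotimes_{b\in\pi}\int\phi^{\otimes b}d\lambda.\tag{9}$$

Here $\pi$ ranges over the groupings of the $pj$ indices in which no group has two indices from the same factor.

By (15) below, the map $y\mapsto\int(y\cdot\phi)\phi^{\otimes k}d\nu$ has norm at most $h^{(k-1)/2}$. Applying these maps from the root to the leaves gives $|a^TP_j|\le16^jh^{(j-1)/2}|a|$. By (9) with $p=2$,

$$\mathbb E(a\cdot Q_j)^2\le j!\,\kappa^j|a^TP_j|^2\le h^{-1}(Chj)^j|a|^2.$$

Minkowski's inequality and Lemma 2(b) give the first bound in (5).

**Step 2: The matrices $A_j$.** Fix $2\le j\le M$. The matrix $A_j(1)$ is a sum of at most $j16^j$ matrices, with coefficients of modulus at most one. Each summand $A$ corresponds to a tree with a marked leaf that receives $y$.

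For even $p$, expand $\mathbb E\operatorname{tr}(AA^T)^{p/2}$ by (9). Each term is an integral over a graph built from $p$ copies of the tree. The paths from the roots to the marked leaves join into one cycle. The other $q=p(j-1)$ leaves merge into groups, which carry the measure $\lambda$.

This graph has no bridge. Indeed, below every edge off the cycle there is a leaf whose group also meets another copy. Its cycle rank is $1+\sum_b(|b|-1)$. Apply Lemma 1(a) at an inner vertex, integrate against $\nu$, and use Lemma 2(a). For $hq\le1/4$, we obtain

$$\mathbb E\|A\|^p\le D\sum_\pi\prod_{b\in\pi}\kappa h^{|b|-1}\le D(Chq)^{q/2}.$$

Let $p$ be the least even integer with $q\ge3\ell$, so that $q\le11\ell$. Summing over the summands in $L^p$ gives $\mathbb E\|A_j(1)\|^p\le D(Ch\ell)^{q/2}$.

Put $\beta=\sqrt{C_1h\ell}$ with $C_1$ sufficiently large, and take $c_0$ small enough that $2\beta\le1$. Doob's maximal inequality gives

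$$\mathbb P\Big(\sup_t\|A_j(t)\|>\beta^{j-1}\Big)\le De^{-q}\le e^{-2\ell}.$$

Therefore, except with probability $Ce^{-\ell}$,

$$\|A_j(t)\|\le\beta^{j-1}\qquad\text{for all }t\le1,\ j\le M.\tag{10}$$

**Step 3: Exponential moments.** Define $\widetilde Q_j$ by the integral in (8), with the integrand set to zero whenever its norm exceeds $\beta^{j-1}$. On (10), we have $\widetilde Q_j=Q_j$.

If $|b|\le h^{-1/2}$, the martingale that defines $\beta^{1-j}b\cdot\widetilde Q_j$ has jumps of modulus at most one and predictable variation at most $\kappa|b|^2$. Since $e^x-1-x\le x^2$ on $[-1,1]$, its exponential moment is at most $e^{\kappa|b|^2}$. Define the random seminorm

$$\|b\|_*=\sum_{j=1}^M2^{-j}\beta^{1-j}|b\cdot\widetilde Q_j|.$$

By convexity,

$$\mathbb Ee^{\|b\|_*}\le2e^{\kappa|b|^2}\qquad\text{for }|b|\le h^{-1/2}.\tag{11}$$

Rescaling $a$ to have length $\sqrt\ell$ gives

$$\mathbb P\big(\|a\|_*>(\kappa+2)\sqrt\ell\,|a|\big)\le2e^{-2\ell}.\tag{12}$$

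On (10), we have $|a\cdot U|\le4\beta\|a\|_*$. This proves the second bound in (5).

Let $R=1/(2\beta)$ and $\delta(z)=\sum_{j=1}^Mz^jQ_j$ for complex $z$. On (10), for $|z|\le R$,

$$|\delta(z)\cdot\phi(x)|\le W(x):=\|\phi(x)\|_*/\beta.$$

Take $C_1\ge256\kappa$ and $b=(15\ell+1)\phi(x)/\beta$. Then $\kappa|b|^2\le\ell$, and (11) gives

$$\mathbb E\big[e^{W(x)}1\{W(x)>1/5\}\big]\le e^{-3\ell}\,\mathbb Ee^{\|b\|_*}\le2e^{-2\ell}.$$

By Markov's inequality, $\int|\phi|^2e^W1\{W>1/5\}\,d\nu\le1/4$ except with probability $Ce^{-\ell}$. Also, $e^{1/5}-1<1/4$. Combine these facts with (12) for the $D$ coordinate vectors. Except with probability $Ce^{-\ell}$,

$$\int\phi\phi^T(e^W-1)\,d\nu\preceq\tfrac12I,\qquad \sup_{|z|\le R}\{|\delta(z)|+|zS|\}\le CR\sqrt{D\ell}.\tag{13}$$

From now on, assume (6), (10) and (13).

**Step 4: The oracle nearly solves the equation.** Let $v^0_{j,\theta}$ be (3) with $\Sigma(\theta)$ in place of $\overline{\Sigma(\theta)}$. It is holomorphic in $\theta\in\mathbb C^D$ wherever $\Sigma(\theta)$ is invertible.

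Put $\theta(z)=\theta^*+\delta(z)$ and $\sigma_z=\nu_{\theta(z)}$. By (13), for $|z|\le R$,

$$\Sigma_{|\sigma_z|}\preceq\tfrac32I,\qquad\|\Sigma(\theta(z))-I\|\le\tfrac12.\tag{14}$$

Hence the residual

$$g(z)=m(\theta(z))-m^*-zS+\sum_{j=2}^Mz^j\int\phi\,v^0_{j,\theta(z)}\,d\sigma_z$$

is holomorphic on this disc. We now bound it there.

A diagram has cycle rank $\sum_b(|b|-1)$. By (6) and (14), its measures and edge matrices satisfy the conditions of Lemma 1 after division by constants. Lemmas 1(a) and 2(a) therefore give

$$|v^0_{j,\theta(z)}(x)|\le(Chj)^{j/2}|\phi(x)|^2/h,$$

where $C$ does not depend on $C_1$. Since $R^2hM\le1/C_1$, Lemma 2(b) applies when $C_1$ is large. It gives $|\sum_jz^jv^0_{j,\theta(z)}|\le CR^2|\phi|^2$. By the Cauchy–Schwarz inequality and (14), the last term of $g$ has norm at most $CR^2\sqrt{hD}\le CR\sqrt D$.

Also, $|m(\theta(z))-m^*|\le\frac32|\delta(z)|$, because (14) holds along the segment from $\theta^*$ to $\theta(z)$. Thus $|g(z)|\le CR\sqrt{D\ell}$ on the disc.

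By Lemma 3, $g(z)=O(z^{M+1})$ at zero. The Schwarz lemma now gives

$$|g(1)|\le C\sqrt{D\ell}\,R^{-M}=C\varepsilon,\qquad\text{with }C_0=4C_1.$$

Finally, $\theta(1)=\theta^\circ$ and $\Sigma(\theta^\circ)\succeq I/2\succeq\Gamma$. Hence $F(\theta^\circ)=g(1)$.

**Step 5: Conclusion.** By (6), Lemma 4 applies with $\widehat h\le8\kappa^2h$. If $|\theta-\theta^\circ|\le h^{-1/2}$, then $w=(\theta-\theta^\circ)\cdot\phi$ lies in $[-1,1]$. Therefore

$$\mathcal J(\theta^\circ,\theta)=\int w(e^w-1)\,d\nu_{\theta^\circ}\ge|\theta-\theta^\circ|^2/4.$$

For small $c_0$, we have $8|g(1)|\le h^{-1/2}$. Lemma 4 then shows that $(\theta-\theta^\circ)\cdot F(\theta)\ge0$ on the sphere of radius $8|g(1)|$ around $\theta^\circ$. By Brouwer's theorem, the continuous map $F$ has a zero in the corresponding closed ball. This proves (iii), and Lemma 4 gives (i).

The Schwarz lemma applied to (14) gives $\|\Sigma(\theta^\circ)-I\|\le1/(2R)=\beta$. Moving from $\theta^\circ$ to $\widehat\theta$ changes the intensity by a factor of at most $e^{C\sqrt h}$. Together with (6), this proves (ii).

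For $M=\lceil3\ell\rceil$, take $C_0c_0\le e^{-2}$. Then

$$\varepsilon\le\sqrt{D\ell}\,\sqrt{C_0h\ell}\;e^{1-3\ell}\le\sqrt{C_0h}\le1.\qquad\blacksquare$$

**Proof of Corollary 1.** The centered Poisson sum $a\cdot S/s_a$ has variance one and jumps of modulus at most $\sqrt{\kappa h}$. By Bernstein's inequality, its modulus exceeds $\sqrt{2\ell}+\ell\sqrt{\kappa h}$ with probability at most $2e^{-\ell}$. Theorem 1 and a union bound give (a).

Its log characteristic function is $-t^2/2+O(|t|^3\sqrt h)$. In (b), we have $h\le c_0/\log(3D)\to0$, so the sum is asymptotically standard normal. By Theorem 1, the remainder is $O_P(\sqrt h)$. Part (ii) of that theorem justifies the use of $\widehat s_a$. ∎

## Appendix B. Proof of Theorem 2

We use moment matching, as in Lepski et al. (1999) and Wu and Yang (2016). The hypothesis forces $D\ge e^C$, so $D$ is large.

Let $L=\lfloor(\log D)/12\rfloor$. Let $L\xi^0$ and $L\xi^1$ be $\mathrm{Binomial}(L,1/2)$ variables conditioned to be even and odd, respectively. For smooth $f$, the mean value theorem for finite differences gives

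$$|\mathbb Ef(\xi^0)-\mathbb Ef(\xi^1)|=2^{1-L}L^{-L}|f^{(L)}(t)|\qquad\text{for some }t\in[0,1].$$

Thus the moments of order below $L$ agree. For $f(t)=\log(1+t)$, the difference is at least $2(4e)^{-L}/L\ge e^{-3L}\ge D^{-1/4}$.

Define two priors by $e^{\theta_i}=(1+\xi_i)/\eta$, where the $\xi_i$ are independent copies of $\xi^0$ or of $\xi^1$. The prior means of $a\cdot\theta$ differ by at least $D^{3/4}$, and its prior variances are at most $D$.

Relative to $\mathrm{Poisson}(1/\eta)$, the likelihood ratios for the values $\xi$ and $\xi'$ have inner product $e^{\xi\xi'/\eta}$. The squared $L^2$ distance between the two mixtures for one coordinate is therefore

$$\sum_{j\ge L}\frac{\{\mathbb E(\xi^0)^j-\mathbb E(\xi^1)^j\}^2}{\eta^jj!}\le\sum_{j\ge L}\Big(\frac e{\eta L}\Big)^j\le D^{-4}$$

for large $C$. The two laws of the full data are then within $1/D$ in total variation.

Suppose that the theorem fails. Since $s_a\le\sqrt D$, some estimator has error below $D^{3/4}/4$ with probability at least $2/3$ for every $\theta$. Compare it with the midpoint of the prior means. By Chebyshev's inequality, this test has total error at most $2/3+32D^{-1/2}$. This is less than $1-1/D$, a contradiction. ∎

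## Appendix C. Proof of Proposition 1

Expectations here are under the projected density, and constants depend on $r,\Delta,B$ and the degree. Let $g=g_0+\sum_Jg_J$, with $g_0$ constant and $g_J\in\mathcal B^{\otimes J}$. We have $n'h=\sup_g\|g\|_\infty^2/\mathbb Eg^2$.

Color $\mathcal S$ with at most $r^2\Delta^2+1$ colors so that no member of $\mathcal S$ meets two sets of the same color. Fix a color, and condition on the variables outside the sets of that color. The blocks $X_J$ of that color become independent, with densities bounded below.

The part of $g$ that involves $X_J$ is $G_J=\sum_{J'\cap J\ne\emptyset}g_{J'}$, and $\int G_J\,dx_J=0$. Its conditional variance is thus at least $c\int G_J^2\,dx_J$. This integral depends on boundedly many outside variables, whose joint density is also bounded below. Its expectation is therefore at least $c\|G_J\|_2^2\ge c\|g_J\|_2^2$, by orthogonality under Lebesgue measure.

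Summing within a color and averaging over colors gives $\operatorname{Var}g\ge c\sum_J\|g_J\|_2^2$. Equivalence of norms for polynomials on each knot cell gives $\|g_J\|_\infty\le Ck^{|J|/2}\|g_J\|_2$. Hence

$$\|g\|_\infty\le|\mathbb Eg|+2\sum_J\|g_J\|_\infty\le C\sqrt{D\,\mathbb Eg^2}.\qquad\blacksquare$$

## Appendix D. Auxiliary Results on Diagrams

Let $\psi:\mathcal X\to\mathbb R^D$ satisfy $|\psi|^2\le h$. Call a complex measure $\sigma$ *normalized* if $\int\psi\psi^Td|\sigma|\preceq I$. For a tensor $B$ of order $i\ge1$, contracting one index first gives

$$\int|\langle B,\psi^{\otimes i}\rangle|^2d|\sigma|\le h^{i-1}\int|B\psi|^2d|\sigma|\le h^{i-1}|B|^2.\tag{15}$$

**Lemma 1.** *Consider a connected multigraph with at least one edge and no loops or bridges. Let $\gamma=\#\text{edges}-\#\text{vertices}+1$ be its cycle rank. Each vertex $u$ carries a normalized measure $\sigma_u$. Each edge $e=uv$ carries a kernel $\psi(x_u)^TA_e\psi(x_v)$ with $\|A_e\|\le1$. Fix a vertex $o$ at $x$, and let $G(x)$ be the integral of the product of the kernels over the other vertices.*

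*(a) We have $|G(x)|\le h^{\gamma-1}|\psi(x)|^2$.*

*(b) If $\sigma_q$ is replaced by $f\sigma_q$ at one vertex $q\ne o$, then $\|G\|_{L^2(|\sigma_o|)}\le h^\gamma\|f\|_{L^2(|\sigma_q|)}$.*

*(c) If one $A_e$ is replaced by an arbitrary matrix $E$, then $\|G\|_{L^2(|\sigma_o|)}\le h^{\gamma-1/2}|E|$.*

*Proof.* Replacing $\psi$ by $\psi/\sqrt h$ and each $\sigma_u$ by $h\sigma_u$ reduces the claims to $h=1$.

By (15) and the Cauchy–Schwarz inequality, $\int\psi^{\otimes(i+j)}d\sigma_u$ has norm at most one as a map from tensors of order $i$ to tensors of order $j$, whenever $i,j\ge1$. By duality, $|\int f\psi^{\otimes i}d\sigma_u|\le\|f\|_{L^2(|\sigma_u|)}$.

Call an ordering of the vertices *good* if every vertex except the first and last has both an earlier and a later neighbor. Contract the tensors in such an order. Every intermediate step applies an operator of norm at most one. The result is therefore bounded by the product of the Euclidean norms of the first and last tensors.

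A connected graph without a cut vertex has a good ordering with any two prescribed distinct endpoints. This is the $st$-numbering theorem of Lempel et al. (1967). Recall that a block is a maximal connected subgraph without a cut vertex.

For (a), use induction on the number of vertices, and choose a block containing $o$. The rest of the graph consists of smaller bridgeless graphs, each attached at one vertex. By induction, each integrates to a factor of modulus at most one. We absorb this factor into the measure at the point of attachment, or drop it if that point is $o$.

Within the block, choose an edge $ot$ and a good ordering from $o$ to $t$. Detach this edge from $o$ and attach it to a new last vertex, also fixed at $x$. All original degrees are at least two, so the ordering remains good. Both end tensors have norm at most $|\psi(x)|$, which proves (a).

For (b), keep the chain of blocks from $o$ to $q$ and absorb the rest by (a). Concatenate good orderings of these blocks. Testing $G$ against a unit vector of $L^2(|\sigma_o|)$ gives end tensors of norms at most $1$ and $\|f\|_{L^2(|\sigma_q|)}$.

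For (c), subdivide $e$ by a new vertex $q$ that carries the tensor $E$. This is not a cut vertex, so the proof of (b) applies with last tensor $E$. ∎

**Lemma 2.** *(a) If $hj\le1/4$, the sum over groupings of $j$ elements satisfies*

$$\sum_\pi\prod_{b\in\pi}(|b|-1)!\,h^{|b|-1}\le(e^2hj)^{j/2}.$$

*(b) If $0\le yM\le1/4$, then $\sum_{j=2}^M(yj)^{j/2}\le6y$.*

*Proof.* The sum in (a) is $j!$ times the coefficient of $t^j$ in $\exp(\sum_{s\ge2}h^{s-1}t^s/s)$. It is at most $j!\,t^{-j}e^{ht^2}$ when $0<ht\le1/2$. Take $t=\sqrt{j/h}$. For (b), use $(yj)^{j/2}\le yj\,2^{2-j}$. ∎

The next lemma is the cancellation of bridges. It is an algebraic identity that holds for every data set.

**Lemma 3.** *In the notation of Appendix A, let*

$$\Psi_z(\theta)=m(\theta)+\sum_{j\ge2}z^j\int\phi\,v^0_{j,\theta}\,d\nu_\theta.$$

*Then, as formal power series in $z$,*

$$\Psi_z\Big(\theta^*+\sum_{j\ge1}z^jQ_j\Big)=m^*+zS.$$

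*Proof.* Define a linear functional $\mathcal E$ on polynomials in $\xi\in\mathbb R^D$ by $\mathcal E1=1$ and

$$\mathcal E\prod_{i=1}^j(u_i\cdot\xi)=\sum_{\text{groupings }\pi}\ \prod_{b\in\pi}(-1)^{|b|-1}(|b|-1)!\int\prod_{i\in b}(u_i\cdot\phi)\,d\rho.$$

Then $\mathcal E\xi=0$. By the exponential formula,

$$\mathcal Ee^{u\cdot\xi}=e^{-u\cdot T}\prod_i\{1+u\cdot\phi(X_i)\}.$$

Comparison with (7) shows that $\mathcal E(S+\xi)^{\otimes j}=H_j(1)$. The formal series $\Phi_z(y)=\mathcal E\,\Theta(y+z\xi)$ therefore satisfies

$$\Phi_z(m^*+zS)=\theta^*+\sum_{j\ge1}z^jQ_j.$$

It remains to show that $\Psi_z$ and $\Phi_z$ are inverse. Their constant terms are inverse local diffeomorphisms, so it suffices to prove $\Phi_z(\Psi_z(\theta))=\theta$ for $\theta$ near $\theta^*$.

Let $\mathcal N(\zeta)=\int\phi\,(e^{\zeta\cdot\phi}-1-\zeta\cdot\phi)\,d\nu_\theta$. Define a formal series $\zeta=\sum_{j\ge1}z^j\zeta_j(\xi)$ recursively by

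$$\Sigma(\theta)\zeta=z\xi-(1-\mathcal E)\mathcal N(\zeta).\tag{16}$$

Then $\mathcal E\zeta=0$ and $m(\theta+\zeta)=m(\theta)+\mathcal E\mathcal N(\zeta)+z\xi$. Applying $\Theta$ and then $\mathcal E$ gives

$$\theta=\Phi_z\big(m(\theta)+\mathcal E\mathcal N(\zeta)\big).$$

Iterating (16) expands $\mathcal E\mathcal N(\zeta)$ over trees. A tree with $j$ leaves has coefficient $-\omega(\tau)z^j$. It carries $\mathcal E$ at the root and $1-\mathcal E$ at every other inner vertex.

Given a grouping, call a vertex *closed* if its descendant leaves form a union of groups. Choose the term $-\mathcal E$ on a set $\mathcal C$ of non-root inner vertices. This contributes $(-1)^{|\mathcal C|}$ times the sum over groupings in which all vertices of $\mathcal C$ are closed. Summing over $\mathcal C$ cancels every grouping with a closed non-root inner vertex. Exactly the diagrams remain, with the coefficients in (3). Hence $m(\theta)+\mathcal E\mathcal N(\zeta)=\Psi_z(\theta)$. ∎

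**Lemma 4.** *Suppose that $\Gamma$ is invertible and that $\widehat h=\sup_x\phi(x)^T\Gamma^{-1}\phi(x)$ satisfies $\widehat hM\le c$. Then, for all $\theta_0,\theta_1$,*

$$(\theta_1-\theta_0)\cdot\{F(\theta_1)-F(\theta_0)\}\ge\mathcal J(\theta_0,\theta_1)/2.$$

*In particular, $F$ has at most one zero. If it has a zero $\widehat\theta$, then all iterates of Algorithm 1 exist, and $\mathcal J(\theta^{(t+1)},\widehat\theta)\le\mathcal J(\theta^{(t)},\widehat\theta)/9$.*

*Proof.* Put $\sigma_i=\nu_{\theta_i}$, $w=(\theta_1-\theta_0)\cdot\phi$ and $\mathcal J=\int|w|\,d|\sigma_1-\sigma_0|$. Let $\sigma_s=(1-s)\sigma_0+s\sigma_1$, and let $v_s$ be the adjustment (3) formed from $\sigma_s$.

Take $\psi=\bar\Sigma_{\sigma_s}^{-1/2}\phi$. Then $|\psi|^2\le\widehat h$, and both $\sigma_s$ and $\rho/(4\kappa)$ are normalized. Lemmas 1(a) and 2 give $\|v_s\|_\infty\le C\widehat h$.

To control the dependence on $s$, use coordinates with $\Gamma=I$. For $A,B\succeq0$,

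$$|\bar A^{1/2}(\bar A^{-1}-\bar B^{-1})\bar B^{1/2}|\le|\bar A^{-1/2}(A-B)\bar B^{-1/2}|.\tag{17}$$

To see this, compare entries between an eigenbasis of $A$ and one of $B$, and use that $t\mapsto\max(t,1)$ is $1$-Lipschitz.

Let $f_s=d(\sigma_1-\sigma_0)/d\sigma_s$. By (17), the kernel is Lipschitz in $s$. For almost every $s$, its derivative is $\psi(x)^TE\psi(y)$, where (17) and (15) give

$$|E|\le\Big|\int\psi\psi^Tf_s\,d\sigma_s\Big|\le\widehat h^{1/2}\|f_s\|_{L^2(\sigma_s)}.$$

Differentiating a diagram with $j$ leaves produces at most $3j$ terms, one for each edge and each non-root inner vertex. Lemmas 1(b), 1(c) and 2 yield

$$\|\partial_sv_s\|_{L^2(\sigma_s)}\le C\widehat h\,\|f_s\|_{L^2(\sigma_s)}.$$

We have $\sigma_s\ge\sigma_0\wedge\sigma_1$ and $\int_0^1\|f_s\|^2_{L^2(\sigma_s)}ds=\mathcal J$. Hence $\|v_1-v_0\|_{L^2(\sigma_0\wedge\sigma_1)}\le C\widehat h\sqrt{\mathcal J}$.

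On $\{w\ge-\log2\}$, we have $\sigma_0\le2(\sigma_0\wedge\sigma_1)$. The complement has $\sigma_0$-mass at most $3\mathcal J$. For small $c$, we conclude that

$$\|v_s\|_\infty\le\tfrac14,\qquad\|v_1-v_0\|_{L^2(\sigma_0)}\le\tfrac14\sqrt{\mathcal J}.\tag{18}$$

Now let $v'$ be any function with $\|v'\|_\infty\le1/4$. Split each $\sigma_i$ into $\sigma_0\wedge\sigma_1$ and a remainder. Since $\int w^2d(\sigma_0\wedge\sigma_1)\le\mathcal J$,

$$\int w(1+v')\,d\sigma_1-\int w(1+v_0)\,d\sigma_0\ge\tfrac34\mathcal J-\sqrt{\mathcal J}\,\|v'-v_0\|_{L^2(\sigma_0)}.\tag{19}$$

Taking $v'=v_1$ proves the first claim.

If $F(\widehat\theta)=0$, then $T=\int\phi f\,d\mu$ for a function $f$ that is bounded and bounded away from zero. Each objective in Algorithm 1 therefore tends to $-\infty$ as $|\theta|\to\infty$, so the iterates exist. Apply (19) with $\theta_0=\widehat\theta$, $\theta_1=\theta^{(t+1)}$ and $v'=v_{\theta^{(t)}}$. The left side is zero, and (18) for the pair $(\widehat\theta,\theta^{(t)})$ gives the contraction. ∎
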